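# Unique Characterisability and Learnability of Path Queries Mediated by a Temporal Ontology

Claude

*Autonomous unpublished manuscript*

## Abstract

A query is uniquely characterisable if finitely many labelled examples determine it up to equivalence. For temporal path queries, criteria for this property are known when the ontology is absent or has no temporal operators. We determine when an effective criterion exists if the ontology is itself temporal. Unique characterisability is decidable for Horn LTL ontologies without □ in the heads of axioms, also in combination with Horn-ALCH. With □ in heads it is undecidable, even for a fixed query. Nevertheless, under the epistemic semantics, one algorithm learns every uniquely characterisable path query from membership queries under any LTL ontology. Under the Tarski semantics no such algorithm exists, and unique characterisability is $\Sigma^0_2$-complete.

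## 1 Introduction

In query-by-example, a user describes a query by labelling data instances as answers or non-answers. A finite set of labelled examples *uniquely characterises* a query if no inequivalent query from the class at hand agrees with all the labels. Such a set must exist if the query is to be identified with certainty by membership queries in the sense of Angluin (1988).

For temporal data, Fortin et al. (2022) showed that a path query with the operators $\bigcirc$ (next), $\Diamond$ (later) and $\Diamond_r$ (now or later) is uniquely characterisable iff it meets a syntactic safety condition. Jung, Ryzhikov, Wolter and Zakharyaschev (2024) transferred this criterion, together with learnability, to queries mediated by a description logic ontology. Their ontologies are atemporal, so facts at one moment have no consequences at another. This excludes even the axiom $B\to\bigcirc B$, which says that $B$ persists.

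We ask whether an effective criterion and a learning algorithm exist once the ontology may speak about time. The answers are the same for path queries with and without $\Diamond_r$.

| Ontologies | Semantics | Unique characterisability | Learner for all characterisable queries |
|---|---|---|---|
| Horn LTL, no □ in heads | either | decidable | yes |
| Horn LTL | either | $\Sigma^0_1$-complete | yes |
| LTL | epistemic | $\Sigma^0_1$-complete | yes |
| LTL | Tarski | $\Sigma^0_2$-complete | no |

**Decidability.** Under a temporal ontology, a finite example has infinitely many consequences, so positive examples no longer bound the depth of a fitting query. We treat separately the fitting queries that are strictly weaker than the target and those that the target does not entail. The former lead to the limitedness problem for distance automata. The latter, if they cannot be excluded, converge to an infinite query. The main step is to show that this limit can be made ultimately periodic.

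**Undecidability.** Eight axioms of the form $M\to\Box B$ invalidate that step. The positive examples of one fixed query can then test additive constraints on the limit and force it to encode a tiling.

**Roles.** The results for Horn ontologies extend to the two-dimensional setting, with Horn-ALCH axioms and $\mathcal{EL}$-queries at each time point.

**Learning.** Under the epistemic semantics, a proposed characterisation can always be verified, which yields a learner. Under the Tarski semantics, even the existence of a fitting query is undecidable.

Proofs not given in the main text are in the appendix.

## 2 Related Work

Unique characterisations of conjunctive queries were studied by ten Cate and Dalmau (2022), and under DL-Lite ontologies by Funk, Jung and Lutz (2022). The papers closest to this one are Fortin et al. (2022) and Jung et al. (2024), from which we take the query classes and the division of queries into blocks. Without ontologies, ten Cate et al. (2026) classify the LTL fragments that have finite characterisations, and Ryzhikov, Wolter and Zakharyaschev (2026) determine the complexity of deciding whether a fitting path query is unique.

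Our ontology languages come from Artale et al. (2021) and Fortin et al. (2023). The latter show that the existence of a path $\bigcirc\Diamond$-query fitting *given* examples is PSpace-complete under Horn LTL ontologies. Lemma 3 uses their idea of folding a long block modulo the period of the examples. Unique characterisability quantifies in addition over all finite example sets.

Section 7 uses quasimodels (Hodkinson, Wolter and Zakharyaschev 2000) and a variant of the split-partners of Jung et al. (2024). Lemma 10 is in the spirit of Downey's (1972) undecidability result for Presburger arithmetic with a unary predicate.

## 3 Temporal Ontologies and Queries

Fix a finite signature $\sigma$ containing all atoms of the input, and let $\Sigma=2^\sigma$. We identify a finite or infinite word $w$ over $\Sigma$ with the set of *facts* $A(i)$, for $A\in w(i)$. Thus $\subseteq$, $\cup$ and $\cap$ apply to words. We write $w[i,j)$ and $w[i,\infty)$ for factors and suffixes, and $w_{<n}$ and $w_{\ge n}$ for the sets of facts of $w$ with timestamps $<n$ and $\ge n$.

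A word $u$ *occurs* in $w$ at $s$ if $u\subseteq w[s,\infty)$. It *recurs* in $w$ if it occurs at infinitely many $s$. An $\omega$-word $w$ is *$p$-periodic from $d$* if $w(i)=w(i+p)$ for all $i\ge d$, and *$p$-periodic* if this holds for $d=0$. A $p$-periodic word that occurs in $w$ also recurs in $w$.

We use three kinds of ontology.

- An *LTL ontology* is a finite set of future-time LTL formulas under the strict semantics. Its *models* are the $\omega$-words in which these formulas hold at all times.
- A *Horn ontology* is an LTL ontology with axioms $C_1\wedge\dots\wedge C_k\to C$, where $k\ge 0$ and the $C_i$ and the *head* $C$ are given by $C::=A\mid\bot\mid\bigcirc C\mid\Box C$.
- A *regular ontology* is a Büchi automaton, whose accepted words are its models. Every LTL ontology is effectively regular.

Fix a regular ontology $\mathcal O$. A set $X$ of facts is *consistent* if some model contains it. In this case, $\mathrm{cl}(X)$ is the intersection of all such models. A *data instance* $D$ is a finite word, and $|D|$ is its length.

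*Path queries* have the form
$$r_0\wedge o_1(r_1\wedge o_2(r_2\wedge\dots\wedge o_nr_n)),$$
where the $r_i$ are conjunctions of atoms. They are evaluated at time $0$. The class $\mathit{LTL}_p^{\bigcirc\Diamond}$ allows $o_i\in\{\bigcirc,\Diamond\}$, and $\mathit{LTL}_p^{\bigcirc\Diamond\Diamond_r}$ also allows $\Diamond_r$. We fix either class, setting $\epsilon=0$ for the first and $\epsilon=1$ for the second.

Since $\Diamond\varphi\equiv\bigcirc\Diamond_r\varphi$, a query can be written as a word $q=u_0*\dots*u_k$ over $\Sigma\cup\{*\}$ with *blocks* $u_i\in\Sigma^+$. A *match* of $q$ in $w$ is a sequence $s_0,\dots,s_k$ such that each $u_i$ occurs at $s_i$ and
$$s_0=0,\qquad s_{i+1}\ge s_i+|u_i|-\epsilon. \tag{1}$$
If there is a match, we write $w\models q$ and say that $q$ *ends at* $s_k+|u_k|$ in $w$. For a finite or infinite word $y$, we write $w\models qy$ if $q$ ends at a position where $y$ occurs. For finite $y$, this is satisfaction of the query obtained by appending $y$ to the last block.

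Under the *epistemic semantics*, used by Jung et al. (2024), $D$ entails $q$ if $D$ is inconsistent or $\mathrm{cl}(D)\models q$. Under the *Tarski semantics*, $D$ entails $q$ if all models containing $D$ satisfy $q$. For Horn ontologies, $\mathrm{cl}(D)$ is a model and the two semantics agree. We use the epistemic semantics except in Theorem 6.

Inconsistent instances distinguish no queries, so by an *example* we mean a word $\mathrm{cl}(D)$ with $D$ a consistent data instance. It is *positive* for $q$ if it satisfies $q$, and *negative* otherwise. We write $q\models_{\mathcal O}q'$ if all positive examples for $q$ satisfy $q'$, and $\equiv_{\mathcal O}$ for the induced equivalence.

A query *fits* a pair $E=(E^+,E^-)$ of finite sets of examples if it is true in all of $E^+$ and false in all of $E^-$. The set $E$ *uniquely characterises* $q$ if the queries fitting $E$ are exactly those equivalent to $q$. Target queries $q$ are assumed to have a positive example. We write $E_n$ for the set of examples generated by instances of length $\le n$, labelled according to $q$.

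For $\bar s$ satisfying (1), let $W(\bar s)=\mathrm{cl}(\bigcup_i\emptyset^{s_i}u_i)$, provided that the union is consistent. These are the *canonical* positive examples. Every positive example contains one.

We rely on three classical results.

- **MSO** (Büchi 1962). Monadic second-order logic over $(\mathbb N,<)$ is decidable and effectively equivalent to Büchi automata. Consequently, MSO-definable relations on $\mathbb N$ are effectively definable in Presburger arithmetic, which is decidable. Note that $\mathrm{cl}$ and the sets of positive and negative examples are MSO-definable.
- **Subwords** (Higman 1952; Abdulla et al. 2004). The scattered subword order over a finite alphabet is a well-quasi-order. Its non-empty downward closed directed sets are exactly the *products*: finite concatenations of sets $\{\varepsilon,\gamma\}$ and $\Delta^*$, for letters $\gamma$ and sets of letters $\Delta$.
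- **Limitedness** (Hashiguchi 1982). Given an NFA with transition costs $0$ and $1$, it is decidable whether the minimal cost of an accepting run is bounded over all accepted words.

**Lemma 1.** *One can compute $p\ge1$ such that, for any consistent $X$ with no facts in $[a,b)$, where $b\le\infty$, we have $\mathrm{cl}(X)(i)=\mathrm{cl}(X)(i+p)$ whenever $a+p\le i$ and $i+2p<b$.*

We fix this $p$. Every example is $p$-periodic from some point on, and so has only finitely many distinct suffixes.

**Lemma 2.** *Let $\mathcal H$ be a regular set of queries with blocks of bounded length. The property "every $h\in\mathcal H$ ends in $w$ at some position from $P$" is effectively MSO-definable in $w$ and $P\subseteq\mathbb N$.*

## 4 Unique Characterisability

Temporal axioms create two new obstacles. Both affect queries that are safe in the sense of Jung et al. (2024).

**Example 1.** (i) Let $\mathcal O=\{B\to\bigcirc B\}$ and $q=\Diamond(A\wedge\Diamond B)$. For large $m$, the strictly stronger query $\Diamond(A\wedge\bigcirc^mB)$ fits any given example set that $q$ fits.

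(ii) Let $\mathcal O=\{A\to\bigcirc A,\ \bigcirc A\to A,\ A\to B\}$ and $q=A$. Each negative example contains $B$ only finitely often. So, for large $m$, the strictly weaker query $\bigcirc^mB$ fits any given example set that $q$ fits.

To separate these obstacles, call $E$ *tight* for $q$ if $q$ fits $E$ and $q\models_{\mathcal O}q'$ for every $q'$ fitting $E$. Every unique characterisation is tight. Let $\mathcal P(E^+)$ be the finite set of $p$-periodic words that occur in all members of $E^+$.

**Lemma 3.** *(i) Suppose all members of $E^+$ satisfy $q'$ and are $p$-periodic from $d$. After padding with empty letters, $q'$ has the form $hy*v_1*\dots*v_m$, where*

- *the blocks of $h$ have length $\le d+1$;*
- *each $v_i$ is contained in a word from $\mathcal P(E^+)$;*
- *$y\subseteq\tau$ for a $p$-periodic $\tau$ such that all members of $E^+$ satisfy $h\tau$.*

*(ii) Let $h$ be a query, $z$ an $\omega$-word, $\tau_1,\dots,\tau_r$ $p$-periodic words, and $w$ an example. For all large $n$, we have $w\models hz[0,n)*\tau_1[0,n)*\dots*\tau_r[0,n)$ iff $w\models hz$ and all $\tau_i$ occur in $w$.*

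*Proof.* (i) The *depth* of a letter of $q'$ is its position when all inequalities in (1) are equalities. Pad $q'$ so that it has a letter of depth $d$, and let $h$ be the shortest prefix ending with such a letter. Fix a match in each member of $E^+$. Each of $y,v_1,\dots,v_m$ starts at positions $\ge d$. It is therefore contained in the intersection of the corresponding suffixes, which is $p$-periodic.

(ii) As $w$ has finitely many suffixes, any suffix that contains a sufficiently long prefix of $z$ or $\tau_i$ contains the whole word. Moreover, each $\tau_i$ that occurs also recurs. ∎

**Lemma 4.** *It is decidable whether $E$ is tight for $q$.*

**Lemma 5.** *Given a tight $E$, it is decidable whether $E$ uniquely characterises $q$, and also whether $q$ is uniquely characterisable.*

The two lemmas immediately give the following.

**Theorem 1.** *Given a regular ontology, a query $q$ and an example set $E$, it is decidable whether $E$ uniquely characterises $q$. Hence unique characterisability is in $\Sigma^0_1$, and a characterisation can be computed whenever one exists.*

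To decide unique characterisability, it remains to decide whether a tight set exists.

## 5 Unique Characterisations without □ in Heads

Call $\mathcal O$ *regenerating* if $\mathrm{cl}(w_{\ge n})$ is an example for every example $w$ and every $n$. In other words, the consequences of each tail of an example are generated by finitely many facts.

**Lemma 6.** *Horn ontologies without $\Box$ in heads are regenerating.*

*Proof.* Let $w=\mathrm{cl}(D)$, let $\delta$ bound the number of $\bigcirc$ in a head, and let $m\ge\max(n,|D|)$. Put $v=\mathrm{cl}(w_{\ge n}\cap w_{<m+\delta})$ and $v'=w_{<m+\delta}\cup v$. Then $v'\subseteq w$, and $v'$ agrees with the model $v$ from $m$ on. So the axioms hold in $v'$ at all times $\ge m$.

If the body of an axiom holds in $v'$ at a time $<m$, then it also holds in $w$. Its head is then a fact of $w_{<m+\delta}\subseteq v'$. Thus $v'$ is a model containing $D$, and so $v'=w$. It follows that $w_{\ge n}\subseteq v$ and $\mathrm{cl}(w_{\ge n})=v$. ∎

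**Theorem 2.** *Given a regenerating regular ontology $\mathcal O$ and a query $q$, it is decidable whether $q$ is uniquely characterisable wrt $\mathcal O$. In particular, this holds for Horn ontologies without $\Box$ in heads.*

The proof uses certificates for the absence of tight sets. Let $\mathcal P$ be the set of $p$-periodic words occurring in all positive examples. This set is computable, and it equals $\mathcal P(E^+_{n_0})$ for some $n_0$. Call an example *rich* if all words of $\mathcal P$ occur in it. Positive examples are rich.

A *family* is either a single query or the set of all queries with a given first block, a given last block, and a sequence of middle blocks from a given product over a finite alphabet of blocks. Inserting middle blocks can only shrink the set of positions at which a query ends. So any finitely many members of a family have a *common strengthening* in it, that is, a member that ends only where all of them do.

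Given an $\omega$-word $u$ and a $p$-periodic word $\tau$, let $u^{(m)}=u\cup\tau_{\ge m}$. An *$m$-anchor* of $w$ is a position at which $u^{(m)}$ occurs. An *anchor* is an $m$-anchor for some $m$. Since an example has finitely many suffixes, all its anchors are $m$-anchors for a single $m$.

A *certificate* is a triple $(\mathcal H,u,\tau)$, with $\mathcal H$ a family, such that

- **(c1)** in every positive example, every $h\in\mathcal H$ ends at an anchor;
- **(c2)** in every rich negative example, some $h\in\mathcal H$ ends at no anchor;
- **(c3)** for every $m$, there is a positive example in which some $h\in\mathcal H$ ends at no $m$-anchor.

In Example 1 (i), the triple $(\{\Diamond A\},\emptyset^\omega,\{B\}^\omega)$ is a certificate.

**Lemma 7.** *No example set is tight for $q$ iff there is a certificate.*

**Lemma 8.** *If $\mathcal O$ is regenerating and there is a certificate, then there is one in which $u$ is ultimately periodic.*

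**Lemma 9.** *For ultimately periodic $u$, it is decidable whether $(\mathcal H,u,\tau)$ is a certificate.*

Lemma 8 is the central step, and its idea is as follows. Take a positive example and its first suitable anchor. Keep only the facts before the anchor, the copy of $u$, and a remote tail. By (c2), this is still a positive example. It follows that the non-recurring blocks of $q$ can be matched no further than a fixed distance beyond the anchor. Now keep only this match and the remote tail. The result is again positive, so it contains $u$ by (c1), and it is periodic between the two retained parts.

*Proof of Theorem 2.* Test $E_1,E_2,\dots$ for tightness using Lemma 4. In parallel, enumerate the triples with ultimately periodic $u$ and test them using Lemma 9. By Lemmas 7 and 8, exactly one of the two procedures succeeds. If a certificate is found, $q$ is not uniquely characterisable. If a tight set is found, apply Lemma 5. ∎

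## 6 Unique Characterisations with □ in Heads

**Theorem 3.** *Unique characterisability wrt Horn ontologies is $\Sigma^0_1$-complete, even for the fixed query*
$$q=M_0\wedge\Diamond(M_1\wedge\Diamond(M_2\wedge\dots\wedge\Diamond M_7)).$$
*No computable function of $\mathcal O$ bounds the size of a smallest unique characterisation of $q$, when one exists.*

An axiom $M\to\Box B$ can be replaced by $M\to\bigcirc X$, $X\to\bigcirc X$ and $X\to B$, for a fresh $X$. So every Horn ontology has a conservative extension to which Theorem 2 applies. This does not contradict Theorem 3, because $X$ may then be used in examples and queries.

We reduce from the problem of tiling $\mathbb N\times\mathbb N$ by a finite set $T$ of Wang tiles, which is $\Pi^0_1$-complete (Berger 1966). The set of *colours* is $C=T\times\{0,1\}^2$. Let $X$ and $Y$ be the sets of colours whose first and second bit, respectively, is $1$. Let $C_t$ be the set of colours with tile $t$. A colouring $\chi$ of $[1,n]$, for $n\ge22$, or of all positive integers, is *seeded* if $\chi(1),\chi(2)\in X$ and $\chi(11),\chi(22)\in Y$.

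A *pattern* is a list of at most eight triples $(i,j,\Gamma)$ with $1\le i<j\le5$ and $\Gamma\subseteq C$. It *appears* in $\chi$ at $z_1<\dots<z_5$ if $\chi(z_5-z_1)$ is defined and $\chi(z_j-z_i)\in\Gamma$ for each of its triples. Let $\pi_1,\dots,\pi_K$ be the following patterns:

- **(p1)** for $Z\in\{X,Y\}$: the seven triples $(i,j,Z)$ with $j-i\le2$, and $(1,5,C\setminus Z)$;
- **(p2)** for each horizontally incompatible pair $(t,t')$: $(1,2,Y)$, $(2,3,X)$, $(3,4,X)$, $(2,4,X)$, $(1,3,C_t)$, $(1,4,C_{t'})$;
- **(p3)** the same for vertically incompatible pairs, with $X$ and $Y$ exchanged.

**Lemma 10.** *$T$ tiles $\mathbb N\times\mathbb N$ iff there is a seeded colouring of the positive integers in which no $\pi_k$ appears.*

We now define $\mathcal O$. Its *public* atoms are the *markers* $M_0,\dots,M_7$, an atom $S$, and the members of $\Theta=\{B_0,\dots,B_7\}\cup C$. Below, $c$ ranges over $C$, $k$ ranges over $[1,K+1]$, and $T_k$ stands for $V^k_0$. A conjunction in a head abbreviates several axioms.

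- **(o1)** $\bigcirc M_0\to M_0$; $\ M_j\to B_j\wedge\Box B_j$; $\ M_i\wedge B_j\to\bot$ for $i<j$; $\ B_6\wedge\bigcirc^{K+2}M_7\to\bot$.
- **(o2)** $M_6\wedge\bigcirc^kM_7\to V^k_6$; $\ \bigcirc V^k_j\to V^k_j$ for $j\le 6$; $\ M_j\wedge V^k_{j+1}\to V^k_j$ for $j<6$; $\ T_k\to\bigcirc T_k$.
- **(o3)** $T_k\wedge B_7\to c$; $\ T_{K+1}\wedge M_7\to\bigcirc S$.
- **(o4)** For $k\le K$: $\ T_k\wedge M_j\to U_k$ for $1\le j\le6$; $\ \bigcirc^8U_k\to U_k$; $\ U_k\wedge\bigcirc^eU_k\to\bot$ for $0<e<8$.
- **(o5)** For $k\le K$: $\ \bigcirc^8L_k\to L_k\wedge c$; $\ R_k\to\bigcirc^8(R_k\wedge c)$; and, for the triple $(i,j,\Gamma)$ with number $\alpha\in[0,8)$ in $\pi_k$,
$$T_k\wedge M_i\to\bigcirc^\alpha S,\qquad T_k\wedge M_j\to\bigcirc^\alpha\Big(L_k\wedge R_k\wedge\bigwedge_{c\notin\Gamma}c\Big).$$
- **(o6)** $G\to\bigcirc G\wedge H\wedge\bigwedge\Theta$; $\ c\wedge\bigcirc^8H\to H$; and, for $c_1,c_2\in X$ and $c_3,c_4\in Y$,
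$$S\wedge\bigcirc^8H\wedge\bigcirc^8c_1\wedge\bigcirc^{16}c_2\wedge\bigcirc^{88}c_3\wedge\bigcirc^{176}c_4\to\bot.$$

For a colouring $\chi$ of $[1,n]$, let $v_\chi$ be the block with $S$ at $0$ and $\chi(i)$ at $8i$. In a positive example, the distance from $M_6$ to $M_7$ selects a pattern, and the positions of $M_1,\dots,M_5$ select $z_1,\dots,z_5$. The block $v_\chi$ fails to occur exactly when that pattern appears there. Negative examples can supply $\Theta$ forever only by using $G$, and (o6) prevents this after a seeded colouring that reaches $G$. The appendix shows that $q$ is uniquely characterisable iff $T$ has no tiling.

## 7 Adding Roles

A *temporal Horn-ALCH ontology* has two parts. The first is a Horn ontology $\mathcal O_t$ whose atoms are concept names and whose axioms apply to every domain element. The second consists of axioms
$$A\sqsubseteq\exists R.B,\qquad\exists R.A\sqsubseteq B,\qquad A\sqsubseteq\forall R.B,\qquad R\sqsubseteq R',$$
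which hold at all times. Models are sequences of interpretations over one domain, with roles free to change over time. Up to normalisation, this language contains RDFS and $\mathcal{ELH}$.

As in Jung et al. (2024), examples are now pointed temporal data instances $(D,a)$ with concept and role assertions. The $r_i$ in path queries are *ELQs*, built from $\top$ and concept names by $\wedge$ and $\exists R$. We omit the unique name assumption, which does not affect answers here.

**Theorem 4.** *Unique characterisability of path queries over ELQs wrt temporal Horn-ALCH ontologies is $\Sigma^0_1$-complete. It is decidable if $\mathcal O_t$ has no $\Box$ in heads. In either case, a characterisation can be computed whenever one exists.*

The proof replaces ELQs by finitely many representatives and the ontology by a regular one. Theorems 1 and 2 then apply.

## 8 Exact Learnability

A *learner* is given $\mathcal O$ and may ask whether data instances of its choice entail an unknown target query.

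**Theorem 5.** *Under the epistemic semantics, there is a learner that, for any regular ontology, halts iff the target is uniquely characterisable, and then returns an equivalent query. The same holds in the setting of Theorem 4.*

*Proof.* By Theorems 1 and 4, we can enumerate all uniquely characterisable queries $q$, each with a characterisation $E$. Ask about the examples in $E$, and return $q$ if the target fits $E$. This happens iff the target is equivalent to $q$. ∎

No learner whose outputs are always correct can halt on more targets, since the answers it receives form a unique characterisation. Theorem 5 depends on the choice of semantics.

**Theorem 6.** *For LTL ontologies under the Tarski semantics:*

*(i) unique characterisability is $\Sigma^0_2$-complete, even for an atomic query;*

*(ii) no learner identifies every uniquely characterisable target, whatever it does on other targets;*

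*(iii) it is undecidable whether some path query fits a given example set.*

## 9 Outlook

Three questions remain open.

1. What is the complexity of the problem in Theorem 2? Our proof combines two semi-decision procedures and gives no upper bound.
2. Which temporal ontologies allow polynomial characterisations and polynomial-time learning? By Theorem 3, Horn ontologies in general allow no computable bound.
3. Do Theorems 1 and 2 extend to queries with until or with inverse roles? For inverse roles, an obstacle is that fitting is undecidable under $\mathcal{ELI}$ ontologies (Funk et al. 2019).

# Appendix

## A Proofs for Section 3

**Proof of Lemma 1.** Let $M$ be the Boolean adjacency matrix of the automaton $\mathcal O$. Choose $p$ with $M^p=M^{2p}$, so that $M^n=M^{n+p}$ for all $n\ge p$. For $i\in[a,b)$, we have $A\notin\mathrm{cl}(X)(i)$ iff there is a run made of the following parts:

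1. an initial run on a word of length $a$ containing $X[0,a)$;
2. any path of length $i-a$;
3. a transition on a letter without $A$;
4. any path of length $b-i-1$, followed by an accepting run on a word containing $X[b,\infty)$.

For $b=\infty$, the last part is any accepting run. For both $i$ and $i+p$, the unconstrained paths have length at least $p$. So the two conditions are equivalent. ∎

**Proof of Lemma 2.** To test whether $h$ ends in $P$, it suffices to match all blocks but the last as early as possible. The test fails iff the first block does not occur at $0$, or a middle block has no further occurrence, or the last block has no admissible occurrence ending in $P$.

A Büchi automaton reading $(w,P)$ can guess $h$ block by block, simulate an NFA for $\mathcal H$, and run this test with bounded look-ahead. At some block it guesses that the test fails. It checks that the guessed prefix extends to a member of $\mathcal H$ and verifies the failure on the rest of the input. This automaton recognises the complement of the property. ∎

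## B Proofs for Section 4

An example is spelled by a finite lasso-shaped graph. An NFA reading a query can guess a match by walking along this graph. Hence the queries true in a given example form an effectively regular set. So do the queries that end at an occurrence of a given $p$-periodic word.

**Proof of Lemma 4.** First check that $q$ fits $E$. Let all members of $E^+$ be $p$-periodic from $d$. For a query $h$ with blocks of length $\le d+1$ and a $p$-periodic $\tau$, let $\Phi_{h,\tau}(w)$ say that $w\models h\tau$ and all words of $\mathcal P(E^+)$ occur in $w$.

We claim that $E$ is not tight iff some $\Phi_{h,\tau}$ holds throughout $E^+$, fails throughout $E^-$, and fails in some positive example. If $q'$ witnesses that $E$ is not tight, Lemma 3 (i) gives a $\Phi_{h,\tau}$ that holds in $E^+$ and implies $q'$. Conversely, Lemma 3 (ii) gives a query that agrees with $\Phi_{h,\tau}$ on the finitely many examples concerned.

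There are finitely many $\tau$. For each, the queries $h$ such that $\Phi_{h,\tau}$ holds in $E^+$ and fails in $E^-$ form a regular set $\mathcal H_\tau$. By Lemma 2, an MSO sentence expresses that $\Phi_{h,\tau}$ holds in all positive examples for all $h\in\mathcal H_\tau$. ∎

**Proof of Lemma 5.** Let $\mathcal F$ be the set of queries that fit $E$ and are true in some negative example. By tightness, these are exactly the queries that fit $E$ and are not equivalent to $q$. So $E$ characterises $q$ iff $\mathcal F=\emptyset$. The members of $\mathcal F$ hold in all positive examples. Hence $q$ is uniquely characterisable iff finitely many negative examples *cover* $\mathcal F$, in the sense that each member of $\mathcal F$ holds in one of them.

Take a Büchi automaton for the negative examples and call its edges *paid*. To each state $g$, attach a fresh lasso spelling $\tau$ for every $p$-periodic $\tau$ accepted from $g$. Call the new edges *free*, and delete all edges from which no free edge is reachable. The negative examples are exactly the labels of the infinite initial paths that use a free edge. Let $e$ be the number of edges.

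Consider an NFA that reads a query and guesses a match along such a path. Its state is the edge on which the last letter was matched. For the next letter, it moves to an edge whose label contains that letter. This must be an immediately following edge or, after $*$, any later edge; after $*$ it may also stay in place if $\epsilon=1$. A move costs $1$ if it enters at least one paid edge, and $0$ otherwise. The NFA accepts exactly the queries true in some negative example. So $\mathcal F$ is effectively regular, and its emptiness is decidable.

A query true in a negative example that is $p$-periodic from $n$ has cost at most $n$. Conversely, take a run of cost $c$. Replace each move of cost $1$ by a shortest path, and finish with a shortest path to a free edge. This gives a negative example that satisfies the query and is $p$-periodic from $(c+1)e$. Only finitely many words are $p$-periodic from a given point. Thus $\mathcal F$ has a finite cover iff the cost is bounded on $\mathcal F$, which is decidable by Hashiguchi's theorem. ∎

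## C Proofs for Section 5

**Proof of Lemma 7.** $(\Leftarrow)$ Let $q$ fit $E$. Choose $m$ such that all anchors of members of $E^+$ are $m$-anchors. Let $W$ be the positive example given by (c3) for $m$. Let $h\in\mathcal H$ be a common strengthening of the query given by (c3) and those given by (c2) for the rich members of $E^-$.

The property "$w$ is rich and $w\models hu^{(m)}$" holds in $E^+$ by (c1), and it fails in $E^-$ and in $W$. By Lemma 3 (ii), some query fits $E$ and is false in $W$. So $E$ is not tight.

$(\Rightarrow)$ For each $n\ge n_0$, take a query $q_n$ that fits $E_n$ and is false in some positive example $W_n$. Apply Lemma 3 (i) with $E^+_{n_0}$ and a fixed $d$, obtaining $q_n=h_ny_n*\cdots$. The blocks after $y_n$ recur in every rich example. So $q_n$ and $h_ny_n$ agree on rich examples.

Pass to a subsequence with the following three properties.

- The $h_n$ are all equal, or they share their first and last blocks and their sequences of middle blocks increase in the subword order. This is possible by Higman's lemma. Deleting middle blocks in all possible ways gives a family $\mathcal H$. It contains every $h_n$, and each of its members is strengthened by $h_n$ for all large $n$.
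- The words $y_n\emptyset^\omega$ converge pointwise to a word $u$.
- For each atom $A$ and residue $\rho$ modulo $p$, the largest $i\equiv\rho$ with $A\in y_n(i)$, taken as $0$ if there is none, is bounded or tends to infinity. Let $\tau$ be the $p$-periodic word with $A\in\tau(\rho)$ exactly in the latter case.

By construction,
$$\text{for every } m,\quad y_n\subseteq u^{(m)}\ \text{ for all large } n. \tag{2}$$
Suppose a suffix $v$ of an example contains infinitely many $y_n$. Then $u\subseteq v$. Also, each $A\in\tau(\rho)$ holds in $v$ at infinitely many positions $i\equiv\rho$, and hence at all large ones. So $v$ contains some $u^{(m)}$. Together with (2), this shows that, in any fixed example and for all large $n$, the occurrences of $y_n$ are exactly the anchors.

Every example belongs to $E_n$ for large $n$, so (c1) and (c2) follow. For (c3), take $n$ with $y_n\subseteq u^{(m)}$. Then $h_n$ ends at no $m$-anchor of $W_n$. ∎

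**Proof of Lemma 8.** Let $(\mathcal H,u,\tau)$ be a certificate, and let $q=b_0*\dots*b_k$ have length $|q|$.

*Step 1: a uniform bound.* For an example $w$ and a position $s$ at which $u$ occurs, put
$$X_n=w_{<s}\cup\emptyset^su\cup w_{\ge n},\qquad V(w,s)=\bigcap_n\mathrm{cl}(X_n).$$
The $X_n$ decrease with $n$ and are contained in $w$. We show that, as $w$ and $s$ vary, the suffix $V(w,s)[s,\infty)$ takes only finitely many values.

Let $F_i$ be the set of states of $\mathcal O$ reached on words of length $s+i$ containing $w[0,s)u[0,i)$. The sequence $(F_i)$ is determined by $F_0$ and $u$. Let $B^n_i$ be the set of states from which some word containing $X_n[s+i,\infty)$ is accepted. These sets increase with $n$, and so stabilise at some $B_i$. Considering large $n$, we see that

- $B_i$ is the set of states with a transition into $B_{i+1}$ on a letter containing $u(i)$;
- $V(w,s)(s+i)$ is the intersection of the letters that contain $u(i)$ and label a transition from $F_i$ to $B_{i+1}$.

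Two sequences satisfying the first recurrence that differ at $i$ also differ at every later index. Hence there are at most as many such sequences as there are sets of states. This proves finiteness.

We can therefore choose $c$, independent of $w$ and $s$, such that
$$\text{a block of } q \text{ that does not recur in } V(w,s) \text{ occurs in it only before } s+c. \tag{3}$$
Let $c'=c+|q|+p$, and let $u'$ be the least word that contains $u$ and is $p$-periodic from $c'$. Replacing $u$ by $u'$ can only remove anchors and $m$-anchors, so (c2) and (c3) persist.

*Step 2: condition (c1) persists.* Call a position a *hit* for $h$ if it is an anchor for the original $u$ and $h$ ends there. Fix a positive example $w$. We must find, for each $h\in\mathcal H$, a hit in $w$ at which $u'$ occurs.

If every $h$ has infinitely many hits, choose one in the periodic part of $w$. The suffix starting there is $p$-periodic and contains $u$, so it contains $u'$.

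Otherwise, some $h$ has finitely many hits. All hit sets are non-empty by (c1). Taking common strengthenings, we see that some position is a hit for all $h\in\mathcal H$. Let $s$ be the least such position, and define $X_n$ as in Step 1.

Each $X_n$ is the union of $w_{\ge n}$ and a finite set. Since $\mathcal O$ is regenerating, $\mathrm{cl}(X_n)$ is an example. It agrees with $w$ before $s$ and from $n$ on, and $u$ occurs in it at $s$. So it is rich, and $s$ is a hit in it for every $h$. By (c2), $\mathrm{cl}(X_n)\models q$.

Let $j\ge1$ be the largest index such that $b_j$ does not recur in $w$, or $j=0$ if there is none. The query $b_0*\dots*b_j$ has only finitely many matches in $w$. One of them is therefore a match in every $\mathrm{cl}(X_n)$, and hence in $V(w,s)$. Let $D$ be the set of facts used by this match. Since $V(w,s)\subseteq w$, (3) shows that all timestamps in $D$ are below $s+c+|q|$.

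Now put $w^n=\mathrm{cl}(D\cup w_{\ge n})$. These are examples, they decrease with $n$, and they are contained in $w$. They are positive because $b_{j+1},\dots,b_k$ recur in $w$. By (c1), each $h$ has a hit in each $w^n$, and any such hit is also a hit in $w$. As before, some position $s'$ is a hit for all $h$ in all $w^n$. The minimality of $s$ gives $s'\ge s$.

Thus $u$ occurs at $s'$ in $V'=\bigcap_nw^n$. By Lemma 1, $V'$ is $p$-periodic from $s+c'$. So $V'[s',\infty)$ is $p$-periodic from $c'$ and contains $u$. It therefore contains $u'$, and $u'$ occurs in $w$ at $s'$. ∎

**Proof of Lemma 9.** As $u$ is ultimately periodic, the set of anchors is MSO-definable in $w$. By Lemma 2, (c1) and (c2) are MSO sentences.

In (c3), it suffices to consider canonical examples $w=W(\bar s)$. For each residue $\rho$ modulo $p$, let $e_\rho$ be the least $e$ such that $\tau((i-\rho)\bmod p)\subseteq w(i)$ for all $i\ge e$, or $0$ if there is none. An anchor $s\equiv\rho$ is an $m$-anchor iff $s\ge e_\rho-m$. So (c3) says that, for every $m$, there are $\bar s,\bar e,\bar t$ such that

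- $W(\bar s)$ is defined and $\bar e$ is its tuple of numbers $e_\rho$;
- some $h\in\mathcal H$ ends in $W(\bar s)$ at no anchor $s$ with $s\ge t_{s\bmod p}$;
- $t_\rho=\max(0,e_\rho-m)$ for all $\rho$.

The first two conditions are MSO-definable relations on $\mathbb N$. Hence (c3) is effectively a sentence of Presburger arithmetic. ∎

## D Proofs for Section 6

**Proof of Lemma 10.** Let $\chi$ be such a colouring. Applying (p1) to equally spaced points, we obtain by induction $\chi(2^i)\in X$ and $\chi(11\cdot2^j)\in Y$ for all $i,j$. Place at $(i,j)$ the tile of $\chi(2^i+11\cdot2^j)$. Applying (p2) to points with gaps $11\cdot2^j,2^i,2^i,1$ gives horizontal compatibility. Vertical compatibility follows likewise from (p3).

For the converse, we first check that $(i,j)\mapsto2^i+11\cdot2^j$ is injective. Put $m=|i-j|$. The odd part of the value is $3$ if $i=j$, is $11+2^m$ if $i>j$, and is $1+11\cdot2^m$ if $i<j$. The equation $11+2^m=1+11\cdot2^{m'}$ has no solution with $m,m'\ge1$: the case $m=1$ fails directly, and $m\ge2$ forces $m'=1$ and $2^m=12$. So the odd part determines $i-j$, and the value then determines $i$ and $j$.

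Given a tiling, assign the tile at $(i,j)$ to $2^i+11\cdot2^j$, and arbitrary tiles to the other numbers. Set the first bit exactly on the numbers $2^i$ and the second exactly on the numbers $11\cdot2^j$. A sum of two powers of two is a power of two only if they are equal. Hence the first seven triples of (p1) force four equal gaps, which falsifies the eighth. The first four triples of (p2) force gaps $11\cdot2^j,2^i,2^i$, so the last two would give incompatible neighbours in the tiling. The case (p3) is symmetric. ∎

**Proof of Theorem 3.** By (o1), every example containing all eight markers satisfies $q$. Consider the data instance with $M_j$ at $m_j$, where $0=m_0<\dots<m_7$, and call $k=m_7-m_6$ its *type*. It is consistent iff either $k=K+1$, or $k\le K$ and $m_1,\dots,m_6$ are congruent modulo $8$. Inspecting the axioms, we see that its closure $W$ has the following properties.

- **(w1)** Each $M_j$ holds only at $m_j$. The atoms $G$ and $H$ are absent, and all non-public atoms in $W$ have index $k$. Every letter from $m_7$ on contains $\Theta$.
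- **(w2)** If $k=K+1$, then $S$ holds exactly at $m_7+1$.
- **(w3)** If $k\le K$, then $S$ holds exactly at the positions $m_i+\alpha$, where $(i,j,\Gamma)$ is triple number $\alpha$ of $\pi_k$. These lie before $m_7$. All positions congruent to $m_i+\alpha$ modulo $8$ carry all colours, except $m_j+\alpha$, which carries exactly the colours outside $\Gamma$.

For $k\le K$, put $z_i=\lfloor m_i/8\rfloor$. By (w3), for any colouring $\chi$ of $[1,n]$ with $n\ge z_5-z_1$,
$$v_\chi \text{ occurs in } W\quad\text{iff}\quad\pi_k \text{ does not appear in } \chi \text{ at } z_1,\dots,z_5. \tag{4}$$

*Suppose $T$ has a tiling.* Take $\chi$ from Lemma 10. Let $q_n=\Diamond v_n$, where $v_n$ is the block of $\chi$ restricted to $[1,n]$, with $B_0,\dots,B_7$ added to its last letter. The instance $\emptyset v_n$ is consistent and has no marker, so $q_n\not\equiv_{\mathcal O}q$. By (w1), (w2) and (4), each positive example satisfies $q_n$ for all large $n$.

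Let $\mathrm{cl}(D)$ be a negative example, so that it lacks some marker $M_j$. Suppose $v_n$ occurs in it at $s$, where $n\ge\max(22,|D|)$. The fact $B_j(s+8n)$ can only have been derived from $G(s+8n)$. So $H$ holds at $s+8n$ and propagates along the colours of $v_n$ back to $s+8$. The last axiom of (o6) then applies at $s$, contradicting consistency.

Thus any example set that $q$ fits is also fitted by $q_n$ for large $n$, and $q$ is not uniquely characterisable.

*Suppose $T$ has no tiling.* By Lemma 10 and König's lemma, there is $N\ge22$ such that some pattern appears in every seeded colouring of $[1,N]$. Let $E^+$ contain one canonical example $W_0$ of type $K+1$. For each $k\le K$ and all $1=z_1<\dots<z_5\le N+1$, let it also contain the canonical example of type $k$ with $m_i=8z_i$ and $m_6=m_5+8$.

Let $q'$ hold throughout $E^+$. Since different types occur in $E^+$, (w1) shows that $q'$ uses only public atoms. We exclude all such $q'\not\equiv_{\mathcal O}q$ with finitely many further examples.

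*Case 1: $q'$ contains all markers.* Then $q'\models_{\mathcal O}q$. The atom $S$ lies strictly after $M_7$ in $W_0$ and strictly before it in the other members of $E^+$. So $q'$ does not contain $S$.

Let $h$ be the prefix of $q'$ up to the last letter containing $M_7$. All later letters are subsets of $\Theta$. By (w1), $q'$ and $h$ therefore agree on canonical positive examples. The blocks of $h$ have bounded length, since $h$ matches in $W_0$ within $[0,m_7]$.

Consider those prefixes $h$ arising in this way that are not entailed by $q$. By Higman's lemma, all of them are obtained from finitely many of them by inserting blocks after the first block. Add to $E^+$ a positive example refuting each of these finitely many queries. Every $q'$ in Case 1 that holds in the enlarged $E^+$ is then equivalent to $q$.

*Case 2: $q'$ lacks a marker.* Let $s$ be the position of $S$ in $W_0$, and take a match of $q'$ in $W_0$. If $q'$ contains $S$, the blocks after the last block containing $S$ use only atoms from $\Theta$, and we move them beyond $s+8N$. Let $D$ consist of the facts used by the match at positions $\le s+8N$, together with $G(s+8N+1)$. Only finitely many $D$ arise in this way. If $D$ is consistent, then $\mathrm{cl}(D)$ lacks a marker and satisfies $q'$, because $G$ supplies all later facts of the match. So it suffices to prove consistency.

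Let $D'$ be the closure of $D$ under the axioms whose head is not $\bot$. As a marker is missing, no $T_k$ is derived. Apart from facts about $G$ and $H$, the set $D'$ is contained in $W_0$. Hence only the last axiom of (o6) could be violated, and only at $s$.

Such a violation requires $S(s)\in D$. It also requires a colour in $D$ at each of $s+8,\dots,s+8N$, since otherwise $H(s+8)$ is not derived. These colours, including $c_1,\dots,c_4$, all come from the last block of $q'$ containing $S$. So $v_\chi$ occurs in that block for some seeded colouring $\chi$ of $[1,N]$. Some pattern appears in $\chi$, and by (4) some member of $E^+$ refutes $q'$. This is a contradiction.

We have shown that $q$ is uniquely characterisable iff $T$ has no tiling. The upper bound is Theorem 1. By the same theorem, a computable bound on the size of characterisations would make the problem decidable. ∎

## E Proofs for Section 7

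**Proof of Theorem 4.** Hardness is Theorem 3, which uses no roles. For the upper bounds, note that adding a concept name defined to be equivalent to an ELQ does not affect unique characterisability, since the name can be unfolded in queries and in data. So assume that $q$ uses concept names only, and let $\sigma$ be the set of concept names in $\mathcal O$ and $q$.

*Runs.* The *run* of an element of a model is the word listing its concept names over time. Runs are closed under intersection, since models are closed under products. Let $Q_i$ be the set of $i$-th letters of runs.

Write $\Gamma\to_R\Delta$ if an edge for $R$ and its super-roles, leading from letter $\Gamma$ to letter $\Delta$, violates no axiom of the form $\exists R'.A\sqsubseteq B$ or $A\sqsubseteq\forall R'.B$. This relation is closed under componentwise intersection. Call a sequence $(P_i)$ of sets of letters *coherent* if each $\Gamma\in P_i$

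- is the $i$-th letter of a model of $\mathcal O_t$ lying in $\prod_jP_j$, and
- has, for each axiom $A\sqsubseteq\exists R.B$ with $A\in\Gamma$, a *witness* $\Delta\in P_i$ with $B\in\Delta$ and $\Gamma\to_R\Delta$.

The sequence $(Q_i)$ is coherent. Conversely, if $(P_i)$ is coherent, the models of $\mathcal O_t$ in $\prod_jP_j$ form the domain of a model of $\mathcal O$, in which $R(\rho,\rho')$ holds at time $i$ iff $\rho(i)\to_R\rho'(i)$. So the runs are exactly the models of $\mathcal O_t$ lying in some coherent sequence. In particular, they are MSO-definable.

*Profiles.* For $n\le\infty$, define a model $I_n$ on the set of all runs. At times $i<n$, roles are as just described. At times $i\ge n$, there are only the following edges: for each axiom $A\sqsubseteq\exists R.B$ with $A\in\rho(i)$, edges for $R$ and its super-roles lead from $\rho$ to the runs whose $i$-th letter is the least witness.

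The truth of an ELQ $r$ at $(\rho,i)$ in $I_n$ depends only on $\rho(i)$, on $Q_i$, and on whether $i<n$. Call the resulting finite table the *profile* of $r$. Profiles can be computed by induction on $r$, so we can compute finitely many ELQs realising all of them. Induction on $r$ also shows:

- **(r1)** If $r$ holds at $(\rho,i)$ in $I_0$, it holds at time $i$ for any element of any model whose letter at $i$ contains $\rho(i)$.
- **(r2)** If $r$ holds at time $i$ for some element with run $\rho$, it holds at $(\rho,i)$ in $I_\infty$.

For (r1), closure under intersection ensures that the letter of an actual successor contains the least witness.

Let $\mathcal O'$ extend $\mathcal O$ by names for the representative ELQs. Let $\mathcal O^*$ be the regular ontology whose models are the runs of $\mathcal O'$. If $\mathcal O_t$ has no $\Box$ in heads, then $\mathcal O^*$ is regenerating. Indeed, in the proof of Lemma 6, each letter of $v'$ is the corresponding letter of one of the runs $v,w$, so $v'$ is a run. It remains to show, effectively, that $q$ is uniquely characterisable wrt $\mathcal O'$ iff it is so as a propositional query wrt $\mathcal O^*$.

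$(\Rightarrow)$ Let $(D,a)$ be consistent. For each individual $b$, let $\rho_b$ be the intersection of its runs in all models of $\mathcal O'$ and $D$. Put $D_a=(\rho_a)_{<|D|}$. The run $\mathrm{cl}(D_a)\subseteq\rho_a$ agrees with $\rho_a$ before $|D|$. Interpreting $a$ by $\mathrm{cl}(D_a)$ and every other $b$ by $\rho_b$ therefore satisfies $D$ in the model $I_\infty$ built for $\mathcal O'$. Hence $\mathrm{cl}(D_a)=\rho_a$. So replacing each $(D,a)$ by $D_a$ turns a characterisation into a propositional one.

$(\Leftarrow)$ Let $E$ characterise $q$ wrt $\mathcal O^*$. We may take its positive examples to be canonical. For a path query $q'$, let $q'^*$ replace each ELQ by the name of the representative with the same profile. By (r1), a canonical positive example entails exactly the ELQs true in $I_0$ at its least run. So it does not distinguish $q'$ from $q'^*$.

For $\mathrm{cl}(D)\in E^-$, let $n=|D|$ and let $\rho$ be the $\sigma$-reduct of $\mathrm{cl}(D)$. Define $(D^+,a)$ as follows. At each time $i<n$, assert $\rho(i)$ of $a$, assert each $\Gamma\in Q_i$ of a fresh individual, and add all edges permitted by the relations $\to_R$ among these individuals and $a$.

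We claim that $D^+$ entails for $a$ exactly the ELQs true at $\rho$ in $I_n$. It entails no others because $I_n$, with $a$ interpreted by $\rho$, is a model of $D^+$. Those true at times $<n$ hold in $D^+$ by construction. By (r2), $D^+$ thus entails $D$, and hence $\rho$. Now (r1) covers the times $\ge n$. So $D^+$ is negative for $q$, entails $D$, and does not distinguish $q'$ from $q'^*$.

Suppose $q'$ holds in $E^+$ and fails in all $D^+$. Then $q'^*$ fits $E$, so $q'^*\equiv_{\mathcal O^*}q$. Hence $q'$ holds in all canonical positive examples, that is, $q$ entails $q'$. Conversely, let an element with run $\rho$ satisfy $q'$. By (r2), $\rho$ satisfies $q'$ in $I_\infty$. It then satisfies $q'^*$ there, and so $\rho\models q$. Thus $q'$ is equivalent to $q$. ∎

## F Proofs for Section 8

**Proof of Theorem 6.** Here examples are data instances. Entailment by an instance and equivalence of queries both reduce to LTL satisfiability. So unique characterisability, which has the form $\exists E\,\forall q'$, is in $\Sigma^0_2$.

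Let $\mathcal M$ be a deterministic Turing machine working between end markers. For $n\ge2$, write its computation on $n-1$ blank cells as
$$x^{(n)}=\#_0\,C_0\,\#_1\,C_1\,\#\,C_2\,\#\cdots.$$
Here $C_0=\mathsf s\,\mathsf b^{n-2}$, where $\mathsf s$ is the initial head symbol and $\mathsf b$ the blank, and a halting configuration is repeated forever. There is a function $\delta$, independent of $n$, such that
$$x_{i+n}=\delta(x_{i-1},x_i,x_{i+1})\quad\text{for all } i\ge0, \tag{5}$$
where $x_{-1}=\#$ and $\delta(\cdot,\#_0,\cdot)=\#_1$. Let $U$ consist of $1$ and all $n\ge2$ for which this computation rejects. The set $U$ is decidable, uniformly in $\mathcal M$.

Let $\mathcal M$ simulate a repetition-free enumerator and reject iff an output is produced at a moment when exactly $n-1$ cells have been used. Then $U$ is finite iff the enumerated set is finite, which is a $\Sigma^0_2$-complete property. Using enumerators with at most one output, we see that $U=\{1\}$ is undecidable even when $U$ is known to be finite.

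Identify the alphabet with $[0,\kappa)$, for an even $\kappa$. Call an $\omega$-word $x$ *admissible* if it begins with a word in $\#_0\mathsf s\mathsf b^*\#_1$, has no further $\#_0$ or $\#_1$, and has no rejecting symbol. Using auxiliary atoms to record $x_i$ at time $\kappa(i+1)$, write an LTL formula $\varphi$ saying that, for some admissible $x$ and all $i$,

- $B$ holds at $\kappa(i+1)+\delta(x_{i-1},x_i,x_{i+1})$, and
- $C$ holds at $\kappa(i+1)+\gamma$ for every symbol $\gamma\ne x_i$.

Let $\psi=\bigcirc^\kappa B\wedge\bigcirc^{2\kappa}C\wedge\Box(C\to\bigcirc^\kappa C)$, and let $\mathcal O$ consist of
$$\bigcirc A\to\bot,\quad A\to\varphi\vee\psi\vee\bigcirc\psi,\quad G\leftrightarrow\bigcirc^2G,\quad G\to C,\quad G\wedge B\to\bot.$$
For $n\ge1$, put $q_n=\Diamond(B\wedge\bigcirc^{\kappa n}C)$. No $q_n$ is equivalent to $A$.

*Claim 1. The instance $\{A(0)\}$ entails $q_n$ iff $n\in U$. If $n\notin U$, it has a model in which no $B$ is followed by $C$ at distance $\kappa n$.*

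Both $\psi$ and $\bigcirc\psi$ imply $q_n$. In the least model of $\varphi$ for a given $x$, there is no such pair iff (5) holds. This forces $x_n=\#_1$, hence $n\ge2$ and $x=x^{(n)}$. Finally, $x^{(n)}$ is admissible iff $n\notin U$.

*Claim 2. If $n\in U$, then $A$ and $q_n$ agree on all instances $D$ with $|D|\le n$.*

If $D$ is inconsistent or contains $A$, it entails both queries. Otherwise, its closure under the axioms for $G$ is a model without $A$. If $B(i)$ and $C(i+\kappa n)$ held in that model, then $G$ would hold at $i+\kappa n$, and hence at $i$. This is impossible, so $D$ entails neither query.

*Claim 3. Suppose $U\subseteq[1,m]$. Every query without $A$ that is entailed by $\{A(0)\}$ is entailed by*
$$D_m=\{G(1),\ B(\kappa),\ C(2\kappa),\ C(3\kappa),\dots,C((m+1)\kappa)\}.$$

Such a query holds in the least models of $A\wedge\psi$ and $A\wedge\bigcirc\psi$. So it uses only $B$ and $C$, and its first block has only empty letters. Match it in the first of these models. Consider the last block containing $B$, or the first block if there is none. By Claim 1, each $C$ in this block lies at a distance $\kappa n$ from $B$ with $n\in U$. So the match, up to this block, uses only facts of $D_m$. Each later block contains only occurrences of $C$ at even distances from one another. It can be matched on the odd positions, where $G$ supplies $C$.

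(i) If $U$ is infinite, $A$ is not uniquely characterisable by Claim 2. If $U\subseteq[1,m]$, take the positive example $\{A(0)\}$ and the negative example $D_m$. By Claim 3, a fitting query contains $A$. As $A$ can hold only at time $0$, that query is equivalent to $A$.

(ii) Suppose such a learner exists, and let $U$ be finite. Simulate the learner on the target $A$. It halts after asking about instances of length at most some $\ell$. Each $q_n$ is safe, so it has a unique characterisation over $\{B,C\}$ wrt the empty ontology (Fortin et al. 2022, Theorem 8). Words over $\{B,C\}$ are models of $\mathcal O$, so these examples also characterise $q_n$ wrt $\mathcal O$.

If $U$ contained some $n>\ell$, then by Claim 2 the learner would return the same query for the targets $A$ and $q_n$. Hence $U\subseteq[1,\ell]$. This allows us to decide whether $U=\{1\}$, a contradiction.

(iii) Add an atom $A'$ with the same axioms as $A$. Take $\{A(0)\}$ and $\{A'(0)\}$ as positive examples and $D_1$ as the negative one. A query entailed by both positive examples contains neither $A$ nor $A'$. If $U=\{1\}$, no query fits, by Claim 3. If $U$ contains some $n>1$, then $q_n$ fits. ∎
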